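# A Short Proof of Generalization Bounds for Autoregressive Processes and In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the out-of-sample generalization theorem of Yüksel and Flammarion for stable predictors on mixing processes of unbounded order. The original fast rate uses a star-shaped enlargement of the class, localization, and a Freedman inequality for unbounded increments. We replace these by one scalar inequality applied to a nonnegative loss. The resulting bound has explicit constants and no approximation term, and its complexity factor improves from $\mathcal C^{3/2}$ to $\mathcal C$. The in-context theorem follows from the same proof. Examples with two tokens show that the printed statement needs three corrections, two of which already appear in the original appendix. We prove the corrected statement with no added hypothesis.

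## 1 Introduction

A next-token predictor trained on $N$ sequences of length $T$ sees $NT$ dependent observations. Yüksel and Flammarion [2025a], cited below as [YF], show that longer sequences improve generalization when the process mixes and the predictor is stable. Their main result, [YF, Theorem 3.9], compares the out-of-sample and in-sample errors at a slow rate $1/\sqrt{NT}$ and a fast rate $1/(N\sqrt T)$. Its in-context form is [YF, Theorem 4.1].

Most of their proof concerns the fast rate, which is obtained by localizing a two-sided empirical process. However, the errors being compared are averages of Kullback–Leibler divergences. Since they are nonnegative, one side of the fast bound is automatic. The other side is a lower-tail estimate that can be proved for one predictor at a time.

Our proof has two steps. A coupling shows that the loss of one sequence is sub-Gaussian (Section H.1). A scalar inequality then gives a multiplicative lower-tail bound for nonnegative sub-Gaussian variables, and a union bound finishes the argument (Section G). The only concentration result we import is Hoeffding's lemma. The in-sample and rephrasability results are included for completeness, and the main theorem does not depend on them.

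## 2 Problem Setting

**Function class.** The dictionary $\mathcal D$ has $d\ge2$ tokens. A *history at time $t$* is a string $u_t=z\circ x_{1:t}$, made of a prompt $z$ of fixed length and $t\ge0$ tokens. Each member of $\mathcal F=\{f_\theta:\theta\in\Theta\}$ maps histories to $\mathbb R^d$ and predicts with $p_\theta(\cdot\mid u)=\operatorname{softmax}(f_\theta(u))$.

**Empirical risk minimization.** A sequence is generated by drawing $z\sim\pi^\star$ and then $x_t\sim p^\star(\cdot\mid u_{t-1})$. Prompts always range over the support of $\pi^\star$. Given $N$ independent sequences of length $T$, the estimator $\hat\theta$ minimizes, up to an error $\epsilon_{\rm opt}$,

$$\mathcal L_{\rm train}(\theta):=\frac1{NT}\sum_{n=1}^N\sum_{t=1}^T\log\frac{p^\star(x_t^{(n)}\mid u_{t-1}^{(n)})}{p_\theta(x_t^{(n)}\mid u_{t-1}^{(n)})}.$$

This differs from the training loss of [YF] by a term free of $\theta$, so the estimators are the same.

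**Generalization errors.** The conditional mean of the shifted cross entropy used in [YF] is a KL divergence. Their errors are therefore

$$\mathcal L^{(n)}_{\rm in}(\theta):=\frac1T\sum_{t=0}^{T-1}\mathrm{KL}\big(p^\star(\cdot\mid u_t^{(n)})\,\|\,p_\theta(\cdot\mid u_t^{(n)})\big),\qquad \mathcal L_{\rm in}:=\frac1N\sum_{n=1}^N\mathcal L_{\rm in}^{(n)},\qquad \mathcal L_{\rm out}:=\mathbb E\,\mathcal L_{\rm in}.$$

## 3 Learning Autoregressive Processes

**Assumption 3.1** (Bounded logits). *$\|f_\theta(u)\|_\infty\le B$ for every $\theta$ and every history $u$.*

Put $b:=2\max\{B,1\}+\log d$. Then $0\le-\log p_\theta\le b$. Also $b\le4\tilde B$, where $\tilde B=B+\log d$ is the constant of [YF].

**Definition 3.2** (Approximation error). *$\epsilon_{\rm app}:=\inf_\theta\sup_u\|p^\star(\cdot\mid u)-p_\theta(\cdot\mid u)\|_{\rm TV}$.*

**Definition 3.3** (Metric entropy). *$\mathcal C(\epsilon)$ is the logarithm of the $\epsilon$-covering number of $\mathcal F$ for the distance $\sup_u\|f(u)-g(u)\|_2$, where $u$ ranges over histories at times $t<T$.*

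Throughout, $\epsilon>0$ and $\delta\in(0,1)$ are arbitrary, and

$$\Lambda:=\mathcal C(\epsilon)+\log(3/\delta)\ge1.$$

The notation $\mathcal O$ hides only absolute constants.

### 3.1 In-sample generalization

**Theorem 3.4** (In-sample generalization). *Under Assumption 3.1, with probability at least $1-\delta$,*

$$\mathcal L_{\rm in}(\hat\theta)-\inf_\theta\mathcal L_{\rm in}(\theta)=\mathcal O\left(b\sqrt{\frac{\epsilon_{\rm app}\Lambda}{NT}}+\frac{b\Lambda}{NT}+\epsilon_{\rm opt}+\epsilon\right).$$

The slow rate $b\sqrt{\Lambda/(NT)}$ follows because $\epsilon_{\rm app}\le1$ and $\mathcal L_{\rm in}\le b$. The fast rate $b\Lambda/(NT)+b\epsilon_{\rm app}$ follows from the AM–GM inequality. For $B\ge1$, the latter matches [YF, Theorem F.2] up to a factor $\mathcal O(\log d)$.

### 3.2 Out-of-sample generalization

**Definition 3.5** (Stability). *$\Theta_K$ is the set of $\theta$ such that, for every prompt $z$ and all $x,y\in\mathcal D^T$ differing in one position,*

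$$\sum_{t=1}^T\|f_\theta(z\circ x_{1:t})-f_\theta(z\circ y_{1:t})\|_2\le K.$$

This condition does not restrict the effect of the prompt. We measure that effect by

$$\kappa:=\sup_{\theta\in\Theta_K}\ \sup_{z,z',x}\ \sum_{t=0}^{T-1}\|f_\theta(z\circ x_{1:t})-f_\theta(z'\circ x_{1:t})\|_2.$$

If there is a single prompt, then $\kappa=0$. If replacing the prompt counts as one of the changes allowed in the definition of stability, then $\kappa\le K$.

**Definition 3.6** (Mixing). *$\phi(\alpha)$ is the least $s\ge1$ with the following property. For every $t\ge0$ and every history $u_t$ of positive probability, the law of $(x_{t+s},x_{t+s+1},\dots)$ given $u_t$ is within $\alpha$ of its unconditional law in total variation.*

We can now state the main theorem.

**Theorem 3.7** (Out-of-sample generalization). *Let Assumption 3.1 hold, and set*

$$\rho:=\inf_{\alpha\in[0,1]}\big\{bT\alpha+(b+K)\phi(\alpha)\big\},\qquad \sigma:=\frac{4\rho}{\sqrt T}+\frac\kappa T.$$

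*With probability at least $1-\delta$, every $\theta\in\Theta_K$ satisfies*

$$|\mathcal L_{\rm out}(\theta)-\mathcal L_{\rm in}(\theta)|\le\min\left\{\sigma\sqrt{\frac{2\Lambda}N},\ \ \mathcal L_{\rm in}(\theta)+\frac{6\sigma\Lambda\sqrt{\log(eN)}}N\right\}+9\epsilon.\tag{1}$$

The detailed form of [YF, Theorem 3.9] is given by their Theorems G.4 and G.5. With $\sigma\asymp\rho/\sqrt T$, and up to logarithms, their two bounds are

$$\sigma\sqrt{\frac\Lambda N}\qquad\text{and}\qquad\max\left\{\mathcal L_{\rm in}(\theta),\ \frac{\sigma\Lambda\sqrt{\Lambda+\log N}}N+B\epsilon_{\rm app}\right\}.$$

In each they choose $\epsilon$ of the order of the statistical term, which absorbs our $9\epsilon$. Hence (1) gives the first bound and improves the second whenever $\kappa=\mathcal O(\rho\sqrt T)$. This includes both cases mentioned after Definition 3.5. For larger $\kappa$ the original claim can fail, as Section D shows.

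The stability of the estimator, [YF, Assumption 3.7], is needed only to apply (1) at $\hat\theta$. Since $b/T\le\sigma$ and $\inf_\theta\mathcal L_{\rm in}(\theta)\le(b+1)\epsilon_{\rm app}$ (Section F), the two theorems give the following.

**Corollary 3.8.** *In the setting of Theorem 3.7, suppose $\mathbb P(\hat\theta\in\Theta_K)\ge1-\delta_1$. With probability at least $1-\delta_1-2\delta$, both $\mathcal L_{\rm in}(\hat\theta)$ and $\mathcal L_{\rm out}(\hat\theta)$ are*

$$\mathcal O\left(\frac{\sigma\Lambda\sqrt{\log(eN)}}N+b\epsilon_{\rm app}+\epsilon_{\rm opt}+\epsilon\right).$$

## 4 Learning In-context Tasks

Now draw tasks $w_1,\dots,w_N$ from a prior. Given the tasks, generate the sequences independently, using $(\pi^\star_{w_n},p^\star_{w_n})$ for sequence $n$. Its loss $\mathcal L_{\rm in}^{(n)}$ is computed with $p^\star_{w_n}$. Let $\hat{\mathcal L}_{\rm in}$ be the average of these losses, and let $\hat{\mathcal L}_{\rm out}$ be the expectation of that average given the tasks.

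**Theorem 4.1** (Task-wise generalization). *Let Assumption 3.1 hold. Define $\rho$ and $\sigma$ using $\phi:=\max_n\phi_{w_n}$ and $\kappa:=\max_n\kappa_{w_n}$. Given the tasks, with probability at least $1-\delta$, the bound (1) holds for $\hat{\mathcal L}_{\rm in}$ and $\hat{\mathcal L}_{\rm out}$ at every $\theta\in\Theta_K$.*

Here $\kappa_w$ compares only prompts of the same task $w$. As in [YF], the mixture of the tasks need not mix.

## References

J.-R. Chazottes, P. Collet, C. Külske, and F. Redig. Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 2007.

P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research*, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

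M. Kavian, A. Zaidi, and M. Sefidgaran. Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731, 2026.

L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 2008.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 2016.

I. Sason. Entropy bounds for discrete random variables via maximal coupling. *IEEE Transactions on Information Theory*, 2013.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

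Y. Xu, Y. Yuan, and R. Zhan. Autoregressive learning in joint KL: sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

[YF] O. K. Yüksel and N. Flammarion. Generalization bounds for autoregressive processes and in-context learning. *PriGM Workshop at EurIPS*, 2025a.

O. K. Yüksel and N. Flammarion. On the sample complexity of next-token prediction. *AISTATS*, 2025b.

I. Zekhnini, P. Escande, and F. Iutzeler. Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755, 2026.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

I. Ziemann and S. Tu. Learning with little mixing. *NeurIPS*, 2022.

## A Organization of the appendix

- Section B credits earlier work.
- Section C states the result under rephrasability.
- Section D explains the corrections to the printed statement.
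- Section E lists the elementary tools.
- Section F proves Theorem 3.4.
- Sections G and H prove Theorems 3.7, 4.1 and C.1, using only the tools of Section E.

## B Related Work

The setting and the division into concentration across and within sequences come from [YF], which builds on the Markov analysis of Yüksel and Flammarion [2025b]. We know of no other proof of their main theorem. Xu et al. [2026] obtain fast KL rates without mixing, and their error per token does not decrease with $T$. Kavian et al. [2026] obtain slow rates in $NT$, in expectation, for Markov data and finite contexts.

Deriving fast rates from lower tails is an established idea [Mendelson, 2015, Ziemann and Tu, 2022]. The closest results we know to Lemma G.1 are the inequality of Maurer [2003] and Lemma C.2 of Zekhnini et al. [2026], which combines that inequality with a tail estimate of the second moment. We bound the Laplace transform directly. Our contribution is to show that such a bound replaces all of [YF, Section G.2].

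Bounding martingale increments by coupling is standard [Chazottes et al., 2007; see also Kontorovich and Ramanan, 2008], and [YF] apply it to blocks of tokens. Comparing entropies by coupling is also standard [Sason, 2013, Polyanskiy and Wu, 2016]. Section F follows the classical exponential-moment treatment of likelihood ratios [Wong and Shen, 1995, Zhang, 2006, Grünwald and Mehta, 2020].

## C Extension to Rephrasability

Following [YF], call the process *$r$-rephrasable* if, for any two histories that differ only in their last generated token, the continuations up to time $T$ have a coupling with expected Hamming distance at most $r$. Let $\mathcal L_{\rm ppt}$ be the expectation of $\mathcal L_{\rm in}$ given the prompts.

**Theorem C.1** (In-prompt generalization). *Under Assumption 3.1 and $r$-rephrasability, the conclusion of Theorem 3.7 holds with $\mathcal L_{\rm ppt}$ in place of $\mathcal L_{\rm out}$ and $\sigma:=(r+1)(b+K+\log T)/\sqrt T$.*

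The factor $r+1$ also appears in the proof in [YF, Section H.2].

## D Discussion

The main text of [YF] prints the bound

$$\sup_{\theta\in\Theta_K}|\mathcal L_{\rm out}-\mathcal L_{\rm in}|=\tilde{\mathcal O}\left(\min\left\{\sqrt{\frac{\rho^2\mathcal C+\log\frac1\delta}{NT}},\ \frac{\rho\,\mathcal C^{3/2}+\log\frac1\delta}{N\sqrt T}+B\epsilon_{\rm app}\right\}\right).$$

Read literally, this is false for three reasons. Let $\mathcal D=\{0,1\}$, and let the tokens be fair coin flips independent of the prompt. Then $\phi(0)=1$ and $\rho\le b+K$. Let the class consist of the zero function and $f(u)=(Bh(u),0)$, where $h(u)\in\{0,1\}$. Then $\epsilon_{\rm app}=0$ and $\mathcal C\le\log2$. The KL loss of $f$ at $u$ is $c\,h(u)$, with $c=\log\cosh(B/2)$. In each example below, the whole class is $K$-stable.

**The in-sample term.** Take a single prompt, $T\ge2$, $h(u_0)=0$ and $h(u_t)=x_t$. Then $K=B$, and $NT\mathcal L_{\rm in}/c$ is binomial with parameters $N(T-1)$ and $1/2$. By the central limit theorem, the deviation has order $c/\sqrt{NT}$ as $N\to\infty$. This contradicts the printed rate $\tilde{\mathcal O}(1/N)$. The term $\mathcal L_{\rm in}(\theta)$ in (1), also present in [YF, Theorem G.5], therefore cannot be dropped.

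**The confidence term.** In the same example, remove the zero function, so that $\mathcal C=0$. The printed slow bound then grows at most polylogarithmically in $B$, whereas $c\sim B/2$. The scale $\sigma$ must therefore multiply the confidence term, as it does in [YF, Theorems G.4 and G.5].

**The prompt term.** Let the prompt be one fair bit, and take $B=1$ and $h(u)=z$. Then $K=0$ and $\kappa=T$. For every $T$, the variable $N\mathcal L_{\rm in}/c$ is binomial with parameters $N$ and $1/2$. The deviation has order $1/\sqrt N=\kappa/(T\sqrt N)$, whereas the printed bound tends to zero as $T\to\infty$. Thus $\kappa/T$ cannot be removed from $\sigma$. This correction does not appear in [YF].

## E Preliminaries

A variable $X$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We write $H$ for Shannon entropy. Besides Markov's inequality and the basic rules for entropy and KL divergence, we use two textbook facts.

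- **Hoeffding's lemma** [Hoeffding, 1963]. A variable with values in an interval of length $\ell$ is $(\ell/2)$-sub-Gaussian.
- **Maximal coupling.** Two laws on a finite set at total variation distance $\beta$ have a coupling that disagrees with probability $\beta$.

**Discretization.** The gradient of $v\mapsto-\log\operatorname{softmax}(v)_x$ is $\operatorname{softmax}(v)-e_x$, which has norm at most $\sqrt2$. All our losses are therefore $\sqrt2$-Lipschitz in the logits.

Given $\Theta'\subseteq\Theta$, choose one element of $\Theta'$ from each ball of a minimal $\epsilon$-cover that meets it. We call the result the *net* of $\Theta'$. It has at most $e^{\mathcal C(\epsilon)}$ elements. Every $\theta\in\Theta'$ has a representative in the net whose training, in-sample and expected losses are within $2\sqrt2\epsilon\le3\epsilon$ of its own.

## F In-sample generalization

*Proof of Theorem 3.4.* Fix a history, and let $p$ and $q$ be the true and predicted laws of the next token $x$. Put $W=\log(p(x)/q(x))\le b$ and $D=\mathbb EW=\mathrm{KL}(p\|q)$. Write

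$$e^{-w}-1+w=w^2g(w),\qquad g(w)=\int_0^1(1-v)e^{-vw}\,dv.$$

The function $g$ is positive and decreasing. Since $\mathbb Ee^{-W}\le1$, we have $\mathbb E[W^2g(W)]\le D$.

For $|\lambda|\le1/b$ and $w\le b$, we claim that $g(\lambda w)\le2b\,g(w)$. If $w\le0$, this follows from $\lambda w\ge w$. If $w>0$, then $g(\lambda w)\le g(-1)<1$ and $g(w)\ge g(b)\ge(b-1)/b^2\ge1/(2b)$. Consequently,

$$\mathbb Ee^{-\lambda W}=1-\lambda D+\lambda^2\,\mathbb E[W^2g(\lambda W)]\le e^{-\lambda D+2b\lambda^2D}.$$

Conditioning successively on the $NT$ tokens gives

$$\mathbb E\exp\Big(NT\big[\lambda(\mathcal L_{\rm in}-\mathcal L_{\rm train})-2b\lambda^2\mathcal L_{\rm in}\big]\Big)\le1.$$

Fix $\eta\in(0,1/2]$, take $\lambda=\pm\eta/(2b)$, and apply Markov's inequality at each point of the net of $\Theta$. With probability at least $1-\delta$, every $\theta$ satisfies

$$|\mathcal L_{\rm in}(\theta)-\mathcal L_{\rm train}(\theta)|\le\eta\mathcal L_{\rm in}(\theta)+R,\qquad R:=\frac{2b\Lambda}{\eta NT}+9\epsilon.$$

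Let $m=\inf_\theta\mathcal L_{\rm in}(\theta)$. Near-optimality of $\hat\theta$ gives $(1-\eta)\mathcal L_{\rm in}(\hat\theta)\le(1+\eta)m+\epsilon_{\rm opt}+2R$, so

$$\mathcal L_{\rm in}(\hat\theta)-m\le4\eta m+2\epsilon_{\rm opt}+4R.$$

At tokens where $p>q$,

$$p\log\frac pq=(p-q)\log\frac pq+q\log\frac pq\le(b+1)(p-q).$$

The other tokens contribute at most zero to $D$. Hence $D\le(b+1)\|p-q\|_{\rm TV}$ and $m\le(b+1)\epsilon_{\rm app}$. Choosing $\eta=\min\{1/2,\sqrt{\Lambda/(NT\epsilon_{\rm app})}\}$, or $\eta=1/2$ if $\epsilon_{\rm app}=0$, completes the proof. □

## G Generalization with independent sequences

The following lemma takes the place of localization.

**Lemma G.1** (Lower tail). *Let $X\ge0$ be $\sigma$-sub-Gaussian, with $\sigma>0$, and put $\tau=\sigma\sqrt{2\log(eN)}$. Then*

$$\mathbb E\exp\left(\frac{\frac12\mathbb EX-X}\tau\right)\le e^{1/N}.$$

*Proof.* Put $a=2\log(eN)$, $Y=X/\tau$ and $m=\mathbb EY$. Then $\mathbb Ee^{\lambda Y}\le e^{\lambda m+\lambda^2/(2a)}$ for all $\lambda$.

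If $m\ge1/a$, taking $\lambda=-1$ gives $\mathbb Ee^{-Y}\le e^{-m/2}$.

If $m<1/a$, we use

$$e^{-y}\le1-\frac y2+e^{a(y-1)}\qquad(y\ge0).$$

On $[0,1]$ this holds because $e^{-y}\le1-y/2$ by convexity. For $y\ge1$ it holds because $e^{a(y-1)}\ge y$. Taking $\lambda=a$ gives $\mathbb Ee^{a(Y-1)}\le e^{1-a/2}=1/N$. Therefore

$$\mathbb Ee^{-Y}\le1-\frac m2+\frac1N\le e^{1/N-m/2}.\qquad\square$$

**Theorem G.2** (Slow and fast rates). *Suppose the sequences are independent, not necessarily with the same law. Suppose each $\mathcal L_{\rm in}^{(n)}(\theta)$, for $\theta\in\Theta'$, is $\sigma$-sub-Gaussian. With probability at least $1-\delta$, the bound (1) holds for all $\theta\in\Theta'$, with $\mathcal L:=\mathbb E\mathcal L_{\rm in}$ in place of $\mathcal L_{\rm out}$.*

*Proof.* Fix $\theta$. By independence, $\mathcal L_{\rm in}$ is $(\sigma/\sqrt N)$-sub-Gaussian. So, except with probability $2e^{-\Lambda}$,

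$$|\mathcal L-\mathcal L_{\rm in}|\le\sigma\sqrt{2\Lambda/N}.\tag{2}$$

Multiplying Lemma G.1 over the sequences gives $\mathbb E\exp\big(N(\mathcal L/2-\mathcal L_{\rm in})/\tau\big)\le e$. So, except with probability $e^{-\Lambda}$,

$$\mathcal L\le2\mathcal L_{\rm in}+\frac{2\tau(1+\Lambda)}N\le2\mathcal L_{\rm in}+\frac{6\sigma\Lambda\sqrt{\log(eN)}}N.\tag{3}$$

Both bounds hold on the whole net of $\Theta'$, except with probability $3e^{\mathcal C(\epsilon)-\Lambda}=\delta$. Passing from the net to $\Theta'$ adds at most $6\epsilon$ to (2) and $9\epsilon$ to (3). The remaining direction of the fast bound is $\mathcal L_{\rm in}-\mathcal L\le\mathcal L_{\rm in}$, which holds since $\mathcal L\ge0$. □

Since $0\le\mathcal L_{\rm in}^{(n)}\le b$, one can always take $\Theta'=\Theta$ and $\sigma=b/2$. This gives the i.i.d. rate of [YF, Theorem 3.5], with the first two corrections of Section D.

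## H Generalization within a sequence

Fix $\theta\in\Theta_K$ and one sequence. For a history $u$ at time $t$, let $P_u$ and $Q_u$ be the laws of the continuation $x_{t+1:T}$ under $p^\star$ and $p_\theta$. Define

$$V(u):=\mathrm{KL}(P_u\,\|\,Q_u).$$

By the chain rule, $V(u)$ is the expected sum of the KL losses still to come.

### H.1 Proof of Theorems 3.7 and 4.1

**Lemma H.1** (One change). *Let $u,u'$ be histories of positive probability at time $t$. If $t\ge1$ and they differ only in the last token, then $|V(u)-V(u')|\le4\rho$. If $t=0$, then $|V(u)-V(u')|\le4\rho+\sqrt2\kappa$.*

*Proof.* For any coupling of $Y\sim P_u$ and $Y'\sim P_{u'}$, we have $H(Y')-H(Y)\le H(Y'\mid Y)$. Since $V(u)=-\mathbb E\log Q_u(Y)-H(Y)$, it follows that

$$V(u)-V(u')\le\mathbb E\log\frac{Q_{u'}(Y')}{Q_u(Y)}+H(Y'\mid Y).\tag{4}$$

Fix $\alpha$ with $s=\phi(\alpha)$ finite. The laws of $x_{t+s:T}$ given $u$ and given $u'$ are within $2\alpha$ of each other. Couple them maximally, and draw the earlier tokens from their conditional laws. Outside an event $E$ of probability at most $2\alpha$, the strings $Y$ and $Y'$ differ only in their first $s-1$ positions.

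*The first term.* On $E$, the logarithm in (4) is at most $bT$. Off $E$, pass from $u\circ Y$ to $u'\circ Y'$ by at most $s$ token changes and, if $t=0$, one prompt change. A token change alters its own log loss by at most $b$. By stability, it alters the later log losses by at most $\sqrt2K$ in total. A prompt change alters the total by at most $\sqrt2\kappa$. The first term is therefore at most

$$2\alpha bT+s(b+\sqrt2K)+\sqrt2\kappa\,\mathbf 1_{\{t=0\}}.$$

*The second term.* Given $Y$, the string $Y'$ is determined by the indicator of $E$, its first $s-1$ tokens and, on $E$, at most $T$ further tokens. Hence

$$H(Y'\mid Y)\le\log2+(s-1+2\alpha T)\log d\le(s+2\alpha T)\,b.$$

The sum of the two bounds is at most $4\big(bT\alpha+(b+K)s\big)+\sqrt2\kappa\,\mathbf 1_{\{t=0\}}$. Take the infimum over $\alpha$, and exchange $u$ and $u'$. □

The entropy term accounts for the dependence of $p^\star$ on the history. Stability of $f_\theta$ does not control this dependence, and [YF, Section H.1] does not treat it.

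*Proof of Theorem 3.7.* The Doob martingale of $T\mathcal L_{\rm in}^{(n)}(\theta)$ is

$$M_t=\sum_{j=0}^{t-1}\mathrm{KL}\big(p^\star(\cdot\mid u_j)\,\|\,p_\theta(\cdot\mid u_j)\big)+V(u_t),\qquad0\le t\le T.$$

For $t\ge1$, the sum is determined by $u_{t-1}$. Given $u_{t-1}$, Lemma H.1 therefore confines $M_t$ to an interval of length $4\rho$. It also confines $M_0$ to an interval of length $4\rho+\sqrt2\kappa$. Applying Hoeffding's lemma conditionally at each step shows that $M_T=T\mathcal L_{\rm in}^{(n)}(\theta)$ is sub-Gaussian with squared parameter

$$4\rho^2T+\tfrac14(4\rho+\sqrt2\kappa)^2\le12\rho^2T+\kappa^2\le(T\sigma)^2.$$

Now apply Theorem G.2 with $\Theta'=\Theta_K$. □

*Proof of Theorem 4.1.* Condition on the tasks. The preceding proof applies to each sequence with its own task, and Theorem G.2 allows the sequences to have different laws. □

**Remark H.2.** Conditioning on the prompts removes the step $M_0$. Thus (1) holds for $\mathcal L_{\rm ppt}$ with $\sigma=4\rho/\sqrt T$, whatever the value of $\kappa$.

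**Remark H.3.** Lemma H.1 remains true if Definition 3.6 allows $s=0$. For $\alpha\ge1/2$, use $0\le V\le bT$. For $\alpha<1/2$, lag zero forces every generated token to be deterministic, and only the prompt change remains.

### H.2 Proof of Theorem C.1

Condition on the prompts, and use the rephrasing coupling in (4). Changing one token at a time bounds the first term by $(r+1)(b+\sqrt2K)$.

Let $d_H$ denote Hamming distance. For fixed $y$, the weights $(dT)^{-d_H(y,y')}$ sum over $y'$ to at most $(1+1/T)^T\le e$. Entropy is at most the cross entropy against these weights once normalized, so $H(Y'\mid Y)\le1+r\log(dT)$.

Each martingale step thus ranges over an interval of length at most $2(r+1)(b+K+\log T)$. Hoeffding's lemma and Theorem G.2 finish the proof. □
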